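# Minimax Optimal Best Challenger Rules in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the last step of a best challenger policy for fixed-confidence best arm identification: the choice between the leader and the challenger. The greedy rule analyzed by Lee, Honda and Sugiyama and the rules with a fixed leader share $\beta$ both make this choice without inspecting the other arms individually. Uniformly in the number $K$ of arms, they are known at best to be within a factor 2 of the optimal sample complexity. We ask how good such a choice can be. For deterministic, monotone and scale-free rules, the best worst-case factor is exactly $28/27$ in every single-parameter exponential family whose variance is nondecreasing in the mean, which includes Gaussian, Poisson and exponential rewards. It lies between $1.086$ and $1.1$ for Bernoulli rewards, and it equals 2 for truncated exponential rewards. One closed-form modification of the greedy rule gives all three upper bounds. We also show that the greedy rule itself is always within a factor 2 if and only if the variance is nondecreasing, and that its worst-case factor is $(1+o(1))\log K$ for Bernoulli rewards.

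## 1 Introduction

In best arm identification (BAI), an agent samples sequentially from $K$ unknown distributions and must name the one with the largest mean. In the fixed-confidence setting, the error probability must be at most $\delta$, and the cost is the number of samples. For a single-parameter exponential family (SPEF), Garivier and Kaufmann (2016) showed that the optimal cost is asymptotically $T^*(\boldsymbol\mu)\log(1/\delta)$. They attained it by solving an allocation problem at every round.

Cheaper policies select a leader and a challenger and then play one of the two. Top-two sampling (Russo, 2016; Jourdan et al., 2022) gives the leader a fixed share $\beta$. The usual choice $\beta=1/2$ loses at most a factor 2, a bound that Jourdan and Degenne (2023) refined for Gaussian rewards. The best challenger (BC) rule of Ménard (2019) instead plays the arm with the larger partial derivative of the test statistic. Lee et al. (2024) combined it with Thompson exploration. They showed that its limiting allocation is optimal for two arms and within a factor 2 for Gaussian rewards, and they compared it numerically with $\beta=1/2$.

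Exact optimality has been reached by other means. The rules of Chen and Ryzhov (2023) and Bandyopadhyay et al. (2024) evaluate a balance condition that sums over all arms. Information-directed selection (You et al., 2023) tosses a coin whose bias depends on the pair. Bandyopadhyay et al. (2024) also observed that the rule of Mukherjee and Tajer (2023) can be suboptimal. To our knowledge, it has not been asked how much a deterministic comparison of the two candidates must lose, or which comparison loses least.

**Contribution.** We introduce *pairwise rules*, which see the empirical means and counts of the two candidates together with the current round. The BC rule and the $\beta$-rules are special cases. Our results, summarized in Table 1, are as follows.

- We determine the asymptotic sample complexity of every pairwise rule.
- We propose Best Challenger with Slack (BC-S). It remains optimal for two arms and improves the factor 2 to $28/27$ for nondecreasing variance and to $11/10$ for Bernoulli rewards.
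- We prove that no pairwise rule beats $28/27$ in any SPEF, even if it knows $K$. An asymptotically optimal policy must therefore leave this class.
- We characterize the families in which BC is never worse than $\beta=1/2$, and we show that BC can lose an unbounded factor in others.

*Table 1: Worst-case ratio to $T^*$. Entries that do not involve $K$ are suprema over $K$.*

| Rewards | $\beta=1/2$ | BC | Best pairwise rule |
|---|---|---|---|
| Nondecreasing variance | 2 | 2 | $28/27$ |
| Bernoulli | 2 | $(1+o(1))\log K$ | between $1.086$ and $1.1$ |
| Truncated exponential | 2 | at least $(1-o(1))\frac{K}{4\log K}$ | 2 |

**Organization.** Section 2 fixes the model, and Section 3 defines pairwise rules and BC-S. Section 4 states the results, and Section 5 gives a numerical illustration. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and SPEF bandits

Rewards have densities $\exp(\theta x-A(\theta))$ with respect to a nondegenerate reference measure, and the natural parameter space is open. Let $I$ be the open interval of means, $A^*$ the convex conjugate of $A$, and $V=1/(A^*)''$ the variance as a function of the mean. The KL divergence is
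$$d(a,b)=A^*(a)-A^*(b)-(A^*)'(b)(a-b).$$
The function $V$ is nondecreasing for Gaussian rewards with known variance, Poisson rewards, and gamma rewards with known shape. The *truncated exponential* family has densities proportional to $e^{\theta x}$ on $[0,1]$.

An instance is a vector $\boldsymbol\mu\in I^K$ with $\mu_1>\mu_2\ge\dots\ge\mu_K$. After $t$ rounds, arm $i$ has been played $N_i(t)$ times and has empirical mean $\hat\mu_i(t)$. For means $a\geq b$ and counts $x,y\ge0$, define
$$F_{a,b}(x,y)=x\,d(a,\bar\mu)+y\,d(b,\bar\mu),\qquad \bar\mu=\frac{xa+yb}{x+y},$$
with $F_{a,b}(0,0)=0$. For $a>b$, the strictly concave function $h(z)=F_{a,b}(1-z,z)$ has a maximizer $\gamma=\gamma(a,b)\in(0,1)$ and a maximum $d_*=d_*(a,b)$. Both have closed forms:
$$\gamma=\frac{a-\mu_*}{a-b},\qquad d_*=d(a,\mu_*)=d(b,\mu_*),\qquad \mu_*=A'\Big(\frac{A^*(a)-A^*(b)}{a-b}\Big).$$

### 2.2 Asymptotic lower bound on the sample complexity

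Any policy with error probability at most $\delta$ has a stopping time satisfying $\mathbb E[\tau_\delta]\ge T^*(\boldsymbol\mu)\log\frac1{2.4\delta}$ (Garivier and Kaufmann, 2016). By homogeneity, their constant can be written as
$$T^*(\boldsymbol\mu)=\min\Big\{\sum_i x_i:\ F_{\mu_1,\mu_j}(x_1,x_j)\ge1\text{ for all }j\ne1\Big\}.$$
For $n>1/d(\mu_1,\mu_2)$, let $\phi_j(n)$ solve $F_{\mu_1,\mu_j}(n,\phi_j(n))=1$. This is the effort that arm $j$ needs when the best arm receives effort $n$. Put
$$S(n)=\sum_{j\ne1}\phi_j(n),\qquad r_j(n)=S(n)-\phi_j(n),\qquad T(n)=n+S(n).$$
Each $\phi_j$ is convex and decreasing, because $F$ is concave and increasing. Thus $T$ is convex and $T^*=\min_nT(n)$.

### 2.3 Stopping rule and exploration

The leader is $m=m(t)\in\arg\max_i\hat\mu_i(t)$. The challenger $j=j(t)$ is any minimizer in
$$Z(t)=\min_{i\ne m}F_{\hat\mu_m(t),\hat\mu_i(t)}\big(N_m(t),N_i(t)\big).$$
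We recommend the leader at time $\tau_\delta=\inf\{t:Z(t)>\log(Ct^\alpha/\delta)\}$. For $\alpha>1$ and a suitable $C=C(\alpha,K)$, the error probability is at most $\delta$ under any sampling rule (Garivier and Kaufmann, 2016, Proposition 12).

We consider two exploration steps, each of which overrides the sampling rule when it is triggered.

- *Forced exploration* plays a least-played arm whenever $\min_iN_i(t)<\sqrt t$.
- *Thompson exploration* (TE; Lee et al., 2024) draws one posterior sample per arm. If the arm $\tilde m$ with the largest sample differs from $m$, it plays the less-played of the two. We allow any positive continuous prior density whose posteriors are proper after initialization.

## 3 Best Challenger with Slack

We first describe the class of rules and then the member that we propose.

### 3.1 The use of pairwise rules

**Definition 1.** A *pairwise rule* is a continuous function $\Psi(a,b;y,r)\ge0$, defined for $a>b$ in $I$ and $y,r\ge0$. It is nondecreasing and positively homogeneous of degree one in $(y,r)$, and $\Psi(a,b;1,0)>0$. The rule plays the leader if
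$$N_m\le\Psi(\hat\mu_m,\hat\mu_j;\,N_j,\;t-N_m-N_j),$$
and plays the challenger otherwise.

Homogeneity says that the decision depends on the counts only through their proportions. Monotonicity says that sampling the leader's competitors never lowers the leader's target. The two known examples are
$$\Psi^\beta=\frac{\beta}{1-\beta}(y+r),\qquad \Psi_0=\frac{1-\gamma(a,b)}{\gamma(a,b)}\,y .$$
The first keeps the leader's share at $\beta$. The second is the BC rule, which plays the leader when $d(\hat\mu_m,\bar\mu)\ge d(\hat\mu_j,\bar\mu)$. If $\hat\mu_m=\hat\mu_j$, or if one of them is an endpoint of $I$, we let every rule follow this last comparison.

### 3.2 The use of slack

The BC rule separates each pair as cheaply as possible. It ignores the fact that a sample of the leader also counts against every other arm. Oversampling the leader helps if many arms are close to it, and it is useless if the remaining arms are far away. A pairwise rule cannot tell which case holds, but it can compute the most that oversampling could have cost.

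The evidence $F_{a,b}(x,y)$ could have been collected with $F_{a,b}(x,y)/d_*$ samples. We call the excess due to oversampling the leader the *waste*:
$$W_{a,b}(x,y)=\begin{cases}x+y-F_{a,b}(x,y)/d_*&\text{if }x>\frac{1-\gamma}{\gamma}y,\\ 0&\text{otherwise.}\end{cases}$$
BC-S plays the leader as long as the waste stays within a budget.

> **Algorithm 1: Best Challenger with Slack (BC-S), for $\epsilon\in[0,1)$.**
> Play each arm twice. Until the stopping rule fires:
> 1. If the exploration step is triggered, play its arm and go to the next round.
> 2. Find the leader $m$ and the challenger $j$.
> 3. Play $m$ if $W_{\hat\mu_m,\hat\mu_j}(N_m,N_j)\le\min\{t-N_m-N_j,\ \epsilon t\}$. Otherwise play $j$.

The test takes constant time and reduces to BC when $\epsilon=0$ or $K=2$. For Gaussian rewards, the waste is $(N_m-N_j)_+^2/(N_m+N_j)$.

**Lemma 2.** *Step 3 defines a pairwise rule $\Psi_\epsilon$, and $\Psi_\epsilon\ge\Psi_0$.*

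## 4 Main Theoretical Results

### 4.1 Main theorems

For a pairwise rule $\Psi$, consider the equation
$$n=\max_{j\ne1}\Psi\big(\mu_1,\mu_j;\phi_j(n),r_j(n)\big).\tag{1}$$
Its right side is continuous and nonincreasing, and it diverges as $n\downarrow1/d(\mu_1,\mu_2)$. Hence (1) has a unique solution $n_\Psi$. Let $T_\Psi(\boldsymbol\mu)=T(n_\Psi)$ and $\boldsymbol w_\Psi=(n_\Psi,\phi_2(n_\Psi),\dots,\phi_K(n_\Psi))/T_\Psi(\boldsymbol\mu)$.

**Theorem 3.** *Run a pairwise rule $\Psi$ with forced exploration. On every instance, $\boldsymbol N(t)/t\to\boldsymbol w_\Psi$ almost surely if sampling is continued indefinitely, and*
$$\lim_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}=T_\Psi(\boldsymbol\mu)\ \text{ a.s.},\qquad \lim_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=T_\Psi(\boldsymbol\mu).$$
*If $\Psi\ge\Psi_0$, both almost sure statements also hold with TE in place of forced exploration.*

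By Fatou's lemma, $T_\Psi$ is then also an asymptotic lower bound in expectation under TE. We do not claim the corresponding upper bound in expectation under TE.

Define the worst-case ratios
$$\mathcal R_K(\Psi)=\sup_{\boldsymbol\mu\text{ with }K\text{ arms}}\frac{T_\Psi(\boldsymbol\mu)}{T^*(\boldsymbol\mu)},\qquad\mathcal R(\Psi)=\sup_K\mathcal R_K(\Psi).$$

**Theorem 4.** *BC-S satisfies $\mathcal R_2(\Psi_\epsilon)=1$ for every $\epsilon$. Moreover:*

1. *If $V$ is nondecreasing, then $\mathcal R(\Psi_{1/28})\le28/27$.*
2. *For Bernoulli rewards, $\mathcal R(\Psi_{1/11})\le11/10$.*
3. *In every SPEF, $\mathcal R(\Psi_{1/2})\le2$.*

The first and third constants cannot be improved, and the second is nearly sharp.

**Theorem 5.** *Let $\Psi$ be any pairwise rule.*

1. *In every SPEF and for every $K\ge36$,*
$$\mathcal R_K(\Psi)\ge\frac{28}{27+384/(K-19)}.$$
*Hence the worst-case ratio is at least $28/27$, even if a different rule is used for each $K$.*
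2. *For Bernoulli rewards, $\mathcal R(\Psi)\ge1.086$.*
3. *For truncated exponential rewards, $\mathcal R(\Psi)\ge2$.*

The waste budget is also the right form of rule in families where we have not computed the constant.

**Theorem 6.** *Suppose that $d(c,a)/(1+|c|)\to\infty$ as $c\downarrow\inf I$, for every $a\in I$. If $\Psi$ is a pairwise rule with $\mathcal R(\Psi)<\infty$, then $\mathcal R(\Psi_\epsilon)\le\mathcal R(\Psi)$ for $\epsilon=1-1/\mathcal R(\Psi)$.*

### 4.2 Comparison with the BC rule and $\beta$-optimality

For $\Psi^\beta$, equation (1) reads $n=\beta T(n)$, so its sample complexity is the usual $\beta$-optimal constant $T^\beta$. For BC, we show in Appendix G that $n_{\Psi_0}=(1-\gamma)/d_*$, evaluated at $(\mu_1,\mu_2)$. Thus $\underline T:=T_{\Psi_0}$ is the cost of the allocation $\underline{\boldsymbol w}$ that Lee et al. (2024) use in their proof and in their Gaussian formula.

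The constrained supremum displayed in their sample complexity theorem can give a smaller number. For $K\ge5$ Gaussian arms with equal gaps $\Delta$, it gives $(\sqrt2+\sqrt{K-2})^2$ rather than $2K$, in units of $2\sigma^2/\Delta^2$. By Theorem 3, the actual cost of BC is the one we denote by $\underline T$.

#### 4.2.1 The BC rule

**Theorem 7.** *The following are equivalent:*

- *(a) $V$ is nondecreasing.*
- *(b) $\underline T(\boldsymbol\mu)\le T^{1/2}(\boldsymbol\mu)$ for every $K$ and every instance.*
- *(c) $\mathcal R(\Psi_0)\le2$.*

*When they hold, $\mathcal R(\Psi_0)=2$. For Bernoulli rewards,*
$$(1-o(1))\log K\le\mathcal R_K(\Psi_0)\le1+\log(K-1).$$
*For truncated exponential rewards, $\mathcal R_K(\Psi_0)\ge(1-o(1))K/(4\log K)$.*

The advantage of BC that Lee et al. observed numerically thus holds, at least weakly, on every Gaussian, Poisson and exponential instance. It fails for Bernoulli arms with means close to one.

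#### 4.2.2 Tuning a single proportion

A $\beta$-rule controls only $N_m/t$, and BC controls only $N_j/N_m$. Either control can be tuned to beat the factor 2, but reaching $28/27$ requires both.

**Theorem 8.**

1. *In every SPEF, $\mathcal R(\Psi^\beta)\ge4/3$ for all $\beta$, and $\mathcal R(\Psi^{1/2})=2$. If $V$ is nondecreasing, then $T^{1/4}\le\frac43T^*$ on every instance.*
2. *Let $\gamma^\dagger=d_*(a,b)/d(b,a)$. Among pairwise rules that do not depend on $r$, the rule $\frac{1-\gamma^\dagger}{\gamma^\dagger}y$ minimizes $\mathcal R$, with value $\sup_{a>b}d_*/h(\gamma^\dagger)$. This value is $4/3$ if $V$ is nondecreasing, and it is infinite for Bernoulli rewards.*

The inequality $T^{1/4}\le\frac43T^*$ applies to any $\beta$-optimal top-two policy, including randomized ones.

## 5 Numerical Comparison

Consider Gaussian arms with equal gaps $\Delta$, and write $z=w_2/(w_1+w_2)$. In units of $2\sigma^2/\Delta^2$, the cost is $(1+(K-2)z)/(z(1-z))$, and $T^*=(1+\sqrt{K-1})^2$. Under BC-S with $\epsilon=1/28$, the limit $z\le1/2$ solves
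$$(1-2z)^2=\min\{(K-2)z,\ (1+(K-2)z)/28\}.$$

*Table 2: Asymptotic ratios to $T^*$, computed from these formulas.*

| $K$ | 2 | 5 | 26 | 101 |
|---|---|---|---|---|
| BC, or $\beta=1/2$ | 1 | 1.111 | 1.444 | 1.669 |
| $\beta=1/4$ | 1.333 | 1.037 | 1.037 | 1.135 |
| BC-S | 1 | 1.004 | 1.037 | 1.019 |

BC-S attains its bound $28/27$ at $K=26$. It does not dominate BC on every instance, since BC is almost optimal when all but one suboptimal arm are far away.

## 6 Conclusion

Choosing between the leader and the challenger by a pairwise rule always has a price. When the variance is nondecreasing, the smallest possible price is $28/27$, and a waste budget added to the BC rule attains it. Our results are asymptotic in $\delta$. Finite-confidence bounds and the exact Bernoulli constant remain open.

## References

- A. Bandyopadhyay, S. Juneja, and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. *NeurIPS*, 2024.
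- Y. Chen and I. O. Ryzhov. Balancing optimal large deviations in sequential selection. *Management Science*, 2023.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- M. Jourdan and R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. *NeurIPS*, 2023.
- M. Jourdan, R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann. Top two algorithms revisited. *NeurIPS*, 2022.
- J. Lee, J. Honda, and M. Sugiyama. Thompson exploration with best challenger rule in best arm identification. *ACML*, PMLR 222, 2024. Corrected version: arXiv:2310.00539.
- P. Ménard. Gradient ascent for active exploration in bandit problems. arXiv:1905.08165, 2019.
- A. Mukherjee and A. Tajer. Efficient best arm identification in stochastic bandits: Beyond $\beta$-optimality. arXiv:2301.03785, 2023.
- D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.
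- W. You, C. Qin, Z. Wang, and S. Yang. Information-directed selection for top-two algorithms. *COLT*, 2023.

## A Additional notation

Fix $a>b$ and $\Delta=a-b$. The function $h$, which Lee et al. (2024) also use, equals $(1-z)A^*(a)+zA^*(b)-A^*(a-z\Delta)$. It vanishes at $0$ and $1$, and
$$h'(z)=d(b,a-z\Delta)-d(a,a-z\Delta),\qquad h''(z)=-\frac{\Delta^2}{V(a-z\Delta)}.$$
Put
$$v(z)=d(a,a-z\Delta)=h(z)-zh'(z),\qquad \rho(z)=v(z)/h(z).$$
Then $\rho(z)\le1$ if and only if $z\le\gamma$.

The curve $F_{a,b}(n,\phi)=1$ is parametrized by
$$n=\frac{1-z}{h(z)},\qquad\phi=\frac z{h(z)},\qquad n+\phi=\frac1{h(z)}.\tag{2}$$
As $z$ decreases from 1 to 0, $n$ increases from $1/d(a,b)$ to $\infty$, and $\phi$ decreases from $\infty$ to $1/d(b,a)$.

A subscript $j$, as in $h_j$, $\gamma_j$ or $z_j(n)$, refers to the pair $(\mu_1,\mu_j)$. We write $\phi_c$ for the function $\phi$ of an arm with mean $c$, and $j^*$ for a maximizer in (1) at $n_\Psi$.

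For the *equal-gap instance* $(a,b,\dots,b)$ with $k=K-1$ copies of $b$,
$$T(n)=\frac{1+(k-1)z}{h(z)},\qquad\lim_{k\to\infty}\frac{T^*}{k}=\frac1{d(b,a)}=\frac1{h'(0)}.\tag{3}$$

We use three limiting regimes.

**(L1)** In any SPEF, as $b\uparrow a$, the formula for $h''$ gives $h(z)\sim\frac{\Delta^2}{2V(a)}z(1-z)$, uniformly in $z\in(0,1)$.

**(L2)** For Bernoulli rewards, $A^*(1-p)=p\log p-p+O(p^2)$. Take $a=1-\zeta^2$ and $b=1-\zeta$ with $\zeta\to0$. Then $h(z)/\zeta\to-z\log z$. By concavity, $\gamma\to1/e$ and $d_*/\zeta\to1/e$.

**(L3)** For the truncated exponential family, $A(\theta)=\log\frac{e^\theta-1}\theta$. Hence $1-A'(\theta)\sim1/\theta$ as $\theta\to\infty$, and $A^*(\mu)=-\log(\mu(1-\mu))+O(1)$. Take $a=1-e^{-L}$ and $b=1/2$ with $L\to\infty$. Then $h(z)=\log(1+ze^L)-zL+O(1)$, uniformly in $z$. The closed form in Section 2.1 gives $\gamma\sim1/L$.

The upper bounds rest on the next two lemmas.

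**Lemma 9.** *Fix $z\in(0,1)$. Let $\rho=\rho(z)$ and $H(\lambda)=h(\lambda z)/h(z)$ for $0<\lambda\le1/z$.*

*(a) If $V$ is nondecreasing, then $H(\lambda)\le\lambda(1+\rho(1-\lambda))$. Consequently $d_*/h(z)\le(1+\rho)^2/(4\rho)$ and $\rho\le z/(1-z)$.*

*(b) For Bernoulli rewards, $H(\lambda)\le\lambda(1-\rho\log\lambda)$. Consequently $d_*/h(z)\le\rho e^{1/\rho-1}$.*

*Proof.* Since $(h(u)/u)'=-v(u)/u^2$,
$$\frac{H(\lambda)}\lambda=1-\rho\int_1^\lambda\frac{v(sz)}{v(z)}\frac{ds}{s^2}.$$
If $v(u)/u^p$ is nondecreasing, the right side is at most $1-\rho\int_1^\lambda s^{p-2}ds$, both for $\lambda\ge1$ and for $\lambda\le1$.

In case (a) we may take $p=2$, because $v(u)/u^2=\Delta^2\int_0^1s\,ds/V(a-su\Delta)$. In case (b) we may take $p=1$, because $v$ is convex and $v(0)=0$. Maximizing over $\lambda$ gives the bounds on $d_*/h(z)$. Finally, $H(1/z)=0$ gives $\rho\le z/(1-z)$ in case (a). ∎

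**Lemma 10.** *Fix an instance, a point $n$, and $\kappa=1+\eta>1$. Let $s_j=(n+\phi_j(n))/T(n)$, and let $H_j$ and $\rho_j$ be as in Lemma 9 at $z_j(n)$. Suppose that*
$$H_j(\lambda)\le\kappa\big(s_j+(1-s_j)\lambda\big)\quad\text{for all }j\neq1\text{ and }\lambda\in(0,1).\tag{4}$$
*Then $T(n)\le\kappa T(n')$ for all $n'>n$. If $V$ is nondecreasing, then (4) holds whenever $\rho_j\le(\sqrt{\kappa s_j}+\sqrt\eta)^2$ for all $j\ne1$.*

*Proof.* Let $\lambda_j=z_j(n')/z_j(n)\in(0,1)$. By (2),
$$n'+S(n)\frac{\phi_j(n')}{\phi_j(n)}=\frac{n+\phi_j(n)+\lambda_jr_j(n)}{H_j(\lambda_j)}=T(n)\frac{s_j+(1-s_j)\lambda_j}{H_j(\lambda_j)}\ge\frac{T(n)}\kappa.$$
The average of the left side with weights $\phi_j(n)/S(n)$ is $T(n')$, which proves the first claim.

By Lemma 9(a), condition (4) follows from $\rho_j\le\kappa s_j/\lambda+\eta/(1-\lambda)$. The minimum of this right side over $\lambda$ is $(\sqrt{\kappa s_j}+\sqrt\eta)^2$. ∎

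## B Proof of Lemma 2: BC-S is a pairwise rule

Let $x_0=\frac{1-\gamma}\gamma y$ and
$$G(x)=W_{a,b}(x,y)-\min\{r,\epsilon(x+y+r)\}.$$
The function $x+y-F/d_*$ is convex and nonnegative, and it vanishes at $x_0$. Hence $W$ and $G$ are convex in $x$. We have $G\le0$ on $[0,x_0]$. Also $G(x)\to\infty$, because $F\le y\,d(b,a)$. Thus $\{G\le0\}=[0,\Psi_\epsilon]$ for some finite $\Psi_\epsilon\ge x_0$, which is homogeneous in $(y,r)$.

For $x>x_0$ we have $\partial_yF=d(b,\bar\mu)>d_*$. So $G$ is nonincreasing in $y$ and $r$, and $\Psi_\epsilon$ is nondecreasing in them.

The function $G$ is jointly continuous in $(x,a,b,y,r)$ and positive beyond $\Psi_\epsilon$, so $\Psi_\epsilon$ is upper semicontinuous. If $\epsilon r>0$, then $G(0)<0$, and convexity gives $G<0$ on $[0,\Psi_\epsilon)$. This yields lower semicontinuity. If $\epsilon r=0$, then $\Psi_\epsilon$ equals its continuous lower bound $x_0$, which yields it as well. ∎

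## C Proof of Theorem 3: Sample complexity

We pass to a fluid limit, as Bandyopadhyay et al. (2024) do for their rule. We then inspect the last play of each arm, a device also used by Jourdan and Degenne (2023). Call a round *$\xi$-regular* if it follows $\Psi$ and all empirical means are within $\xi$ of the true means.

**Lemma 11.** *Let $t_l\to\infty$ and $\xi_l\to0$. For each $l$, take a history of length $t_l$ in which all but at most $\xi_lt_l$ rounds are $\xi_l$-regular. Then $\boldsymbol N(t_l)/t_l\to\boldsymbol w_\Psi$.*

*Proof.* By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\boldsymbol N(\lfloor st_l\rfloor)/t_l$ converges uniformly on $s\in[0,1]$. The limit $\boldsymbol x(s)$ is continuous and nondecreasing, and $\sum_ix_i(s)=s$. With $n=n_\Psi$, define along this path
$$u_1=\frac{x_1}n,\qquad u_j=\frac{x_j}{\phi_j(n)},\qquad Z_j=F_{\mu_1,\mu_j}(x_1,x_j),\qquad P_j=\Psi(\mu_1,\mu_j;x_j,s-x_1-x_j).$$
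When $u_1>0$, the differences $Z_j-u_1$ and $u_j-u_1$ have the same sign. By (1), monotonicity and homogeneity,
$$P_j\le n\max_{k\ne1}u_k\ \text{ for all }j,\qquad P_{j^*}\ge n\min_{k\ne1}u_k.\tag{5}$$

Call $s'$ a *record time* of arm $i$ if it is the first time that $x_i$ reaches some positive value. In every left neighborhood of $s'$, arm $i$ is played a number of times proportional to $t_l$. Some of these plays are regular. By continuity of $F$ and $\Psi$, the following hold at $s'$:

- If $i\ne1$, then $x_1\ge P_i>0$ and $Z_i=\min_{k\neq1}Z_k$.
- If $i=1$, then $x_1\le P_j$ for some $j$.

Since $u_1$ is nondecreasing, if $u_j>u_1$ at some time, then $u_j>u_1$ at a record time of $j$.

*(1) We have $u_{j^*}\le u_1$ throughout.* Otherwise, at a record time of $j^*$ we have $Z_k\ge Z_{j^*}>u_1$, and so $u_k>u_1$, for every $k\ne1$. Then (5) gives $P_{j^*}>x_1$, a contradiction.

*(2) We have $u_j\le u_1$ throughout, for every $j$.* At any record time of $j$, step (1) gives $Z_j\le Z_{j^*}\le u_1$.

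*(3) All $u_i(1)$ are equal.* Let $U=u_1(1)$, which is positive by step (2). At the first time that $u_1=U$, (5) shows that $u_k\ge U$ for some $k\ne1$. At the first time that $u_k=U$, step (2) forces $u_1=U$. At that time $Z_j\ge Z_k=U$, and so $u_j\ge U$, for all $j\ne1$. Together with step (2), this gives $u_j(1)=U$.

Since $\sum_ix_i(1)=1$, we conclude that $\boldsymbol x(1)=\boldsymbol w_\Psi$. ∎

### C.1 Almost sure convergence

Suppose that every arm is played infinitely often and that only $o(t)$ of the first $t$ rounds are exploration rounds. The strong law and Lemma 11 then give $\boldsymbol N(t)/t\to\boldsymbol w_\Psi$ and $Z(t)/t\to1/T_\Psi$. Since each $Z(t)$ is finite, it follows that $\tau_\delta/\log(1/\delta)\to T_\Psi$. It remains to check the two hypotheses.

**Forced exploration.** At most $K\lceil\sqrt t\rceil$ of the first $t$ rounds are forced. If $N_i(t)<\sqrt{t/2}$, then every round between $t/2$ and $t$ is forced, which is impossible for large $t$. Hence $\min_iN_i(t)\ge\sqrt{t/2}$ after a deterministic time.

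**Thompson exploration.** Almost surely, the posterior of an arm played infinitely often concentrates at its true mean. The posterior of any other arm is eventually fixed and has full support.

Suppose that arm $k$ is played finitely often. The conditional probability of $\tilde m=k$ is then bounded away from zero for large $t$. By the conditional Borel–Cantelli lemma, $\tilde m=k$ infinitely often.

In all late rounds, the played arm has a count larger than the final count of $k$. So in a late round with $\tilde m=k$, TE is not triggered, $m=k$, and the challenger $j$ is played. As $\Psi\ge\Psi_0$, this requires $\hat\mu_j<\hat\mu_k$ and
$$\frac{N_j}{N_k+N_j}<\gamma(\hat\mu_k,\hat\mu_j).$$
Along a subsequence with fixed $j$, the left side tends to 1. The right side tends to $\gamma(\hat\mu_k,\mu_j)<1$, or to $1/2$ if $\hat\mu_k=\mu_j$. This is a contradiction.

Thus all arms are played infinitely often, and the conditional probability of $\tilde m\ne m$ tends to zero. By the strong law for bounded martingale differences, the number of TE rounds is $o(t)$.

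### C.2 Convergence of the expectation

Fix $\eta\in(0,1)$ and use forced exploration. Let $\mathcal E_t$ be the event that all empirical means stay within $\xi$ of the true means from round $\xi t/2$ on. By Lemma 11, there is a $\xi>0$ such that $Z(t)\ge(1-\eta)t/T_\Psi$ on $\mathcal E_t$, for all $t$ beyond a deterministic time.

Chernoff's bound gives $\mathbb P(\mathcal E_t^c)\le2K\sum_{l\ge\sqrt{\xi t}/2}e^{-ld_\xi}$ for large $t$ and some $d_\xi>0$. This is summable in $t$. Therefore
$$\mathbb E[\tau_\delta]\le\sup\{t:(1-\eta)t/T_\Psi\le\log(Ct^\alpha/\delta)\}+O(1)=(1+o(1))\frac{T_\Psi}{1-\eta}\log\frac1\delta.$$
Letting $\eta\to0$ gives the upper bound, and Fatou's lemma gives the lower bound. ∎

## D Proof of Theorem 4: Upper bounds for BC-S

For $K=2$ we have $r=0$, so $T_{\Psi_\epsilon}=1/d_*=T^*$.

In general, let $n=n_{\Psi_\epsilon}$, $\kappa=1/(1-\epsilon)$ and $\eta=\kappa-1=\kappa\epsilon$. Write $T$, $r_j$ and $z_j$ for the values at $n$. By (1) and Appendix B, every $j\ne1$ satisfies $z_j\le\gamma_j$ and
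$$W_j:=n+\phi_j(n)-1/d_{*,j}\ \ge\ \min\{r_j,\epsilon T\},\tag{6}$$
with equality for $j^*$. We must show that $T(n')\ge(1-\epsilon)T$ for every $n'$.

**(1) When $n'\le n$.** Here $n'+\phi_{j^*}(n')\ge1/d_{*,j^*}$ and $r_{j^*}(n')\ge r_{j^*}$. Hence $T(n')\ge T-W_{j^*}\ge(1-\epsilon)T$.

**(2) When $n'>n$ and $r_j\le\epsilon T$ for some $j$.** Since $z_j(n')<z_j\le\gamma_j$, equation (2) gives
$$T(n')\ge n'+\phi_j(n')\ge n+\phi_j(n)=T-r_j\ge(1-\epsilon)T.$$

**(3) When $n'>n$ and $r_j>\epsilon T$ for all $j$.** It suffices to verify (4). Fix $j$ and drop the subscript. Dividing (6) by $T$ gives
$$s\big(1-h(z)/d_*\big)\ge\epsilon.\tag{7}$$
In particular $z<\gamma$, so $\rho<1$.

*Any SPEF, with $\epsilon=1/2$.* We have $s\ge1/2$ and $H(\lambda)\le1$, so (4) holds with $\kappa=2$.

*Nondecreasing $V$, with $\epsilon=1/28$.* Here $\eta=1/27$. Lemma 9(a) and (7) give $\sqrt{\kappa s}\ge\sqrt\eta\,\frac{1+\rho}{1-\rho}$. Since $\rho(1-\rho)^2\le4/27$ on $[0,1]$,
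$$(\sqrt{\kappa s}+\sqrt\eta)^2\ge\frac{4}{27(1-\rho)^2}\ge\rho.$$
Lemma 10 then gives (4).

*Bernoulli rewards, with $\epsilon=1/11$.* Here $\eta=1/10$. Put $p=\kappa s/\rho$, $q=1/\rho>1$ and $\psi(q)=1/q-e^{1-q}$. Lemma 9(b) and (7) give $p\,\psi(q)\ge1/10$. By Lemma 9(b), condition (4) follows from
$$-\log\lambda-p(1/\lambda-1)\le q/10\quad\text{for all }\lambda\in(0,1).$$
If $p\ge1$, the left side is nonpositive. If $p<1$, its maximum is $p-1-\log p$, which decreases in $p$.

The derivative $\psi'(q)$ has the sign of the concave function $1-q+2\log q$, which vanishes at 1 and is positive at $3.5$. So $\psi$ increases up to some $q_0>3.5$ and then decreases. Its maximum is $q_0^{-1}-q_0^{-2}<10/49$. There are two cases.

- If $q\ge2.1$, then $p>0.49$, and $p-1-\log p<0.21\le q/10$.
- If $q<2.1$, then $\psi(q)<\psi(2.1)<0.15$. So $p>2/3$, and $p-1-\log p<0.08<q/10$. ∎

## E Proof of Theorem 5: Lower bounds for pairwise rules

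We use two observations. First, $n_\Psi-n$ has the same sign as the right side of (1) minus $n$. Second, if $n$ lies between $n_\Psi$ and $n'$, then convexity gives $T(n)\le\max\{T_\Psi,T(n')\}$, and therefore
$$T_\Psi/T^*\ge T(n)/T(n').\tag{8}$$

### E.1 General families

Fix $K\ge36$ and $c<a$ in $I$. Let $b=a-\Delta$ and $b'=a-g\Delta$, where $g^2=(K-3)/32$. Consider two $K$-armed instances whose best mean is $a$:

- $\boldsymbol\mu$ has 25 arms of mean $b$ and $K-26$ arms of mean $c$.
- $\tilde{\boldsymbol\mu}$ has one arm of mean $b$, one arm of mean $c$, and $K-3$ arms of mean $b'$.

Let $\Delta\to0$ and $U=2V(a)/\Delta^2$. For fixed $x>1$, (L1) and (2) give
$$\frac{\phi_b(xU)}U\to\frac1{1-1/x},\qquad\frac{\phi_{b'}(xU)}U\to\frac1{g^2-1/x},\qquad\frac{\phi_c(xU)}U\to0.$$
The cost functions $T$ and $\tilde T$ of the two instances thus satisfy
$$\frac{T(4U)}U\to\frac{112}3,\qquad\frac{T(6U)}U\to36,$$
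$$\frac{\tilde T(4U)}U\to\frac{16}3+32\,\frac{K-3}{K-11}>\frac{112}3,\qquad\frac{\tilde T(2U)}U\to36+\frac{512}{K-19}.$$

If $n_\Psi(\boldsymbol\mu)\le4U$, then (8) with $n'=6U$ shows that the ratio on $\boldsymbol\mu$ is at least $28/27-o(1)$.

Otherwise, some arm of mean $b$ or $c$ makes the right side of (1) exceed $4U$ at $n=4U$. Both means also occur in $\tilde{\boldsymbol\mu}$, and $\tilde S(4U)\ge S(4U)$ for small $\Delta$. By monotonicity in $r$, we get $n_\Psi(\tilde{\boldsymbol\mu})>4U$. Now (8) with $n'=2U$ shows that the ratio on $\tilde{\boldsymbol\mu}$ is at least
$$\frac{112/3}{36+512/(K-19)}-o(1)=\frac{28}{27+384/(K-19)}-o(1).$$
This proves part 1.

### E.2 Bernoulli and truncated exponential rewards

**Lemma 12.** *Fix $a>b$, $z\in(0,1)$ and $r\ge0$. Let $n=(1-z)/h(z)$ and $y=z/h(z)$.*

*(i) Suppose that $\Psi(a,b;y,r)\le n$ and that $r=(k-1)y$ for an integer $k$. Then, for all $u\in(0,z)$,*
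$$\mathcal R(\Psi)\ge\frac{1/h(z)+r}{(1+(k-1)u)/h(u)}.$$

*(ii) Suppose that $\Psi(a,b;y,r)\ge n$. Then, for all $u\in(z,1)$ and $c<b$, with $n'=(1-u)/h(u)$,*
$$\mathcal R(\Psi)\ge\frac{1/h(z)+r}{1/h(u)+r\,\phi_c(n')/\phi_c(n)+\phi_c(n')}.$$
*If the family satisfies the hypothesis of Theorem 6, the denominator may be replaced by $1/h(u)+r$.*

*Proof.* For (i), the equal-gap instance has $n_\Psi\le n$. Apply (8) and (3).

For (ii), take the instance consisting of $a$, $b$ and $\lceil r/\phi_c(n)\rceil$ copies of $c$. It has $n_\Psi\ge n$, so (8) applies.

For the last claim, use the identity $F_{a,c}(x,y')=y'd(c,a)-(x+y')d(\bar\mu,a)$. Fix $x,\lambda>0$, set $y'=\lambda/d(c,a)$, and let $c\downarrow\inf I$. The hypothesis gives $y'\to0$ and $\bar\mu\to a$, so $F_{a,c}(x,y')\to\lambda$. Hence $\phi_c(x)\sim1/d(c,a)\to0$ for every fixed $x>0$. ∎

In each of the two applications below we take $r=(k-1)y$, so that (i) or (ii) must apply.

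**Bernoulli rewards.** Use (L2) with $z=e^{-3}$ and $k=130$, and multiply all costs by $\zeta$. The numerator tends to $e^3/3+43>49.69$. In (i), the choice $u=0.022$ gives a limiting denominator below $45.72$.

In (ii), take $u=1/e$ and $c=1/2$. If $x$ is of order $1/\zeta$ and $y'=\lambda/\log(1/\zeta)$, then $1-\bar\mu=\zeta^{1+o(1)}$. Consequently $y'd(c,\bar\mu)\to\lambda/2$, while $x\,d(a,\bar\mu)\le x\log(a/\bar\mu)=O(y')$. So $\phi_c(n)$ and $\phi_c(n')$ are both equivalent to $2/\log(1/\zeta)$, and the denominator tends to $e+43<45.72$.

In both cases $\mathcal R(\Psi)\ge49.69/45.72>1.086$.

**Truncated exponential rewards.** This family satisfies the hypothesis of Theorem 6. Use (L3) with $k-1=\lceil e^{L-\sqrt L}\rceil$ and $z=1/(k-1)$. Then $r=1/h(z)\sim L^{-1/2}$, so the numerator is equivalent to $2L^{-1/2}$.

In (i) take $u=z/L$, for which $h(u)\sim\sqrt L$. In (ii) take $u=1/2$, for which $h(u)\sim L/2$. Both denominators are equivalent to $L^{-1/2}$, and so $\mathcal R(\Psi)\ge2$. ∎

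## F Proof of Theorem 6: Optimality of the waste budget

Theorem 5 gives $\epsilon>0$. We first claim that
$$W_{a,b}(x,y)\le\epsilon(x+y+r)\quad\text{whenever }y>0\text{ and }0<x\le\Psi(a,b;y,r).$$
By homogeneity we may assume that $F_{a,b}(x,y)=1$. If $W>0$, Lemma 12(ii) with $u=\gamma$ gives $\mathcal R(\Psi)\ge(x+y+r)/(x+y+r-W)$, which is the claim. The function $W-\epsilon(x+y+r)$ is convex in $x$ and negative at $0$. So the inequality is strict when $x<\Psi(a,b;y,r)$.

Now fix an instance. Let $n=n_{\Psi_\epsilon}$, and let $n^*$ minimize $T$. We show that $T(n)\le\mathcal R(\Psi)T^*$.

- If $n^*\le n$, case (1) of Appendix D applies.
- If $n_\Psi\le n<n^*$, convexity gives $T(n)\le T_\Psi\le\mathcal R(\Psi)T^*$.
- If $n<\min\{n_\Psi,n^*\}$, then $n<\Psi(\mu_1,\mu_j;\phi_j(n),r_j(n))$ for some $j$. The claim gives $W_j<\epsilon T(n)$. Then (6) forces $r_j<\epsilon T(n)$, and case (2) of Appendix D applies. ∎

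## G Proof of Theorem 7: The BC rule

**The limiting allocation.** By (1) and (2), $n_{\Psi_0}=\max_j(1-\gamma_j)/d_{*,j}$. The quantity $d_*/(1-\gamma)$ equals $A^*(a)$ minus the value at $a$ of the secant line of $A^*$ through $b$ and $\mu_*$. By its closed form, $\mu_*$ increases with $b$. By convexity, the value of this secant at $a$ also increases with $b$. So the maximum is attained at $j=2$.

Write $n=n_{\Psi_0}$ below, and note that $\rho_j\le1$ for all $j$.

**(a) implies (b).** Lemma 9(a) at $\rho=1$ gives $\gamma_2\ge1/2$. Hence $S(n)\ge n$, and $n':=T(n)/2\ge n$. Fix $j$, and let $z=z_j(n)$ and $\lambda=z_j(n')/z\le1$. By (2) and Lemma 9(a),
$$\frac{\phi_j(n)}{\phi_j(n')}=\frac{H_j(\lambda)}\lambda\le2-\lambda,\qquad\frac n{n'}=\frac{H_j(\lambda)}{1+(1-\lambda)z/(1-z)}\le\lambda.$$
Thus $\phi_j(n)/\phi_j(n')\le2-n/n'=S(n)/n'$. Rearranging and summing over $j$ gives $S(n')\ge n'$. The solution $n_{1/2}$ of $S(x)=x$ is therefore at least $n'$, and $T^{1/2}=2n_{1/2}\ge\underline T$.

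**(b) implies (c).** This is the bound of Russo (2016). In our notation, $T(x)\ge\max\{x,S(x)\}\ge n_{1/2}$ for every $x$, so $T^{1/2}\le2T^*$.

**(c) implies (a).** By (3), $\mathcal R(\Psi_0)\ge\gamma h'(0)/h(\gamma)$ for every pair $a>b$. If (a) fails, the smooth function $V$ is strictly decreasing on some interval $[b,a]$. For this pair, $h'$ is strictly convex. Since $h'(\gamma)=0$,
$$h(\gamma)=\int_0^\gamma h'(z)\,dz<\gamma h'(0)/2,$$
so (c) fails. In regime (L1) the same lower bound tends to 2. Hence $\mathcal R(\Psi_0)=2$ under (a).

**Bernoulli rewards.** Let $k=K-1$. For $n'\le n$, case (1) of Appendix D with $\epsilon=0$ gives $T(n')\ge T(n)$.

For $n'>n$, write $T(x)=\frac1k\sum_j(x+k\phi_j(x))$. With $z=z_j(n)$ and $\lambda=z_j(n')/z$, Lemma 9(b) gives
$$\frac{n+k\phi_j(n)}{n'+k\phi_j(n')}=H_j(\lambda)\frac{1+(k-1)z}{1+(k-1)\lambda z}\le\lambda(1-\log\lambda)\min\{k,1/\lambda\}\le1+\log k.$$
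This proves the upper bound.

For the lower bound, take the equal-gap instance in regime (L2). By (3), $\zeta\underline T\to k+e-1$. Choosing $z=(\log k)/k$ in (3) gives
$$\limsup_{\zeta\to0}\zeta T^*\le\frac{k(1+1/\log k)}{\log k-\log\log k}.$$

**Truncated exponential rewards.** Take the equal-gap instance in regime (L3) with $L=2\log k$. Since $d_*\le L+O(1)$, we have $\underline T\ge k\gamma/d_*\ge(1-o(1))k/L^2$. Choosing $z=1/(k\log k)$ in (3) gives $T^*\le(1+o(1))/\log k$. The ratio is at least $(1-o(1))k/(4\log k)$. ∎

## H Proof of Theorem 8: Tuning a single proportion

**(1) Fixed $\beta$.** On equal-gap instances, $T^\beta=S(n)/(1-\beta)\ge k/((1-\beta)d(b,a))$. By (3), $\mathcal R(\Psi^\beta)\ge1/(1-\beta)$. Together with Russo's bound, this gives $\mathcal R(\Psi^{1/2})=2$. Two-armed instances in regime (L1) give $\mathcal R(\Psi^\beta)\ge1/(4\beta(1-\beta))$. The larger of the two lower bounds is at least $4/3$.

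Now let $V$ be nondecreasing, and let $n=T(n)/4$. For $n'\le n$, we have $T(n')\ge S(n)=\frac34T(n)$.

For $n'>n$, note that $z_j\le3/4$. Lemma 9(a) gives $\rho_j\le z_j/(1-z_j)\le3$, and so $s_j=\frac1{4(1-z_j)}\ge\frac{1+\rho_j}4$. With $\kappa=4/3$ and $\eta=1/3$,
$$(\sqrt{\kappa s_j}+\sqrt\eta)^2\ge\tfrac13\big(\sqrt{1+\rho_j}+1\big)^2\ge\rho_j,$$
where the last step uses $\sqrt{1+\rho_j}\le2$. Lemma 10 completes this part.

**(2) Rules that do not depend on $r$.** Concavity gives $\gamma^\dagger=h(\gamma)/h'(0)<\gamma$. Let $Q(a,b)=d_*/h(\gamma^\dagger)$ and $\bar Q=\sup_{a>b}Q(a,b)$.

Any such rule has the form $\frac{1-z}zy$ with $z=z(a,b)\in(0,1)$. Its ratio on the two-armed instance is $d_*/h(z)$, which is at least $Q$ if $z\le\gamma^\dagger$. Its ratio on equal-gap instances tends to $zh'(0)/h(z)$ as $k\to\infty$, which is at least $Q$ if $z\ge\gamma^\dagger$. Hence $\mathcal R\ge\bar Q$.

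Under the rule with $z=\gamma^\dagger$, the solution $n$ of (1) has $z_j(n)\le\gamma_j^\dagger$ for all $j$, with equality for $j^*$. By (2), $\phi_j(n)\le\bar Q/d(\mu_j,\mu_1)$ and $n+\phi_{j^*}(n)\le\bar Q/d_{*,j^*}$. Therefore
$$T(n)\le\bar Q\Big(\frac1{d_{*,j^*}}+\sum_{j\ne1,j^*}\frac1{d(\mu_j,\mu_1)}\Big)\le\bar Q\,T^*.$$

If $V$ is nondecreasing, apply Lemma 9(a) at $z=\gamma^\dagger$, where $\rho<1$. It gives
$$Q=\lim_{\lambda\to0}H(\lambda)/\lambda\le1+\rho\qquad\text{and}\qquad Q\le\frac{(1+\rho)^2}{4\rho}.$$
The first bound is at most $4/3$ for $\rho\le1/3$, and the second is at most $4/3$ for $1/3\le\rho\le1$. In regime (L1), $\gamma^\dagger\to1/4$ and $Q\to4/3$. Thus $\bar Q=4/3$.

For Bernoulli rewards, fix $b$ and let $a\uparrow1$. Then $d(b,a)\to\infty$, while $d_*$ has a finite positive limit, so $\gamma^\dagger\to0$. Since $A^*$ is continuous on $[0,1]$, we get $h(\gamma^\dagger)\to0$, and hence $Q\to\infty$. ∎
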